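# Arbitrary effects of irrelevant attributes on instance-based learning algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether irrelevant attributes can reduce the number of training instances needed by the $k$-nearest neighbor classifier ($k$-NN) when $k$ is optimal. Their effect turns out to be arbitrary, even when all attributes are independent fair coins. For every finite set $L$ of nonnegative integers and all $\varepsilon,\gamma>0$, we construct concepts with $n$ relevant attributes that behave as follows. If the number of irrelevant attributes belongs to $L$, then $k$-NN reaches expected accuracy $1-\varepsilon$ from polynomially many instances. For every other number, its accuracy stays within $\varepsilon$ of $\frac12$ for all $k$ and all training sets of size up to $2^{(1-\gamma)n}$. Thus one irrelevant attribute can lower the storage requirement from exponential to polynomial, and a second can raise it again. We also construct concepts that $k$-NN learns efficiently only at prescribed rates of attribute noise.

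*Keywords:* Instance-based learning; $k$-Nearest neighbor classifier; Average-case analysis; Irrelevant attributes; Storage requirement

## 1. Introduction

The $k$-nearest neighbor classifier labels a test instance by a vote among the $k$ closest training instances. Every attribute enters the distance, whether or not it affects the class. Sensitivity to irrelevant attributes is therefore regarded as a basic weakness of instance-based learning.

Average-case analyses have measured this weakness in Boolean domains. Langley and Iba [9] treated 1-NN on conjunctions. Okamoto and Yugami [14] treated $k$-NN on $m$-of-$n$ concepts, and plotted the number of instances needed for a given accuracy against the number of irrelevant attributes. For the 2-of-3 concept, their curve rises exponentially for 1-NN and almost linearly for the optimal $k$. These analyses concern particular concepts. They do not say whether such a curve must rise at all.

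Statistical analyses determine the optimal $k$ and the optimal voting weights for smooth distributions [5,15]. In that setting, nonnegative weights improve the excess risk only by a constant factor [15], and injecting a small amount of noise into the training attributes brings no asymptotic gain [18]. However, these results hold the dimension fixed while the training set grows.

Benefits from useless attributes are known for other learners. Random attributes can regularize least squares [8] and bagging [11], and a learner may have to accept irrelevant attributes in order to keep weakly relevant ones [6]. The closest result to ours is due to Chen et al. [3]. They realized any prescribed sequence of rises and falls in the risk of minimum-norm linear regression as attributes are added. Their learner has no tuned parameter, and they choose the distribution of each new attribute to cause the desired change. Tuning matters here, since optimal regularization restores monotonicity in certain isotropic linear models [12].

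In this paper, we ask what shapes the storage curve of [14] can take. We keep the classifier of [14], optimize $k$, and take all attributes to be independent fair coins. Only the concept is designed, and it stays the same as irrelevant attributes are added. We know of no earlier result showing that irrelevant attributes can save the optimal $k$-NN exponentially many instances.

First, we analyze the noise-free domain. Our main result, Claim 8, states that every finite set occurs as the exact set of numbers of irrelevant attributes for which the storage requirement is polynomial. At all other numbers, $k$-NN is hardly better than guessing even with $2^{(1-\gamma)n}$ instances.

Next, we show that this result survives noise in the training set. We also show that the noise rates at which a concept is efficiently learned can be prescribed in the same way.

Finally, we discuss the limits of these results. The longer proofs are in the appendices.

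## 2. Problem description

Attributes and class labels take the values $\pm1$. A concept is a function $f:\{-1,1\}^n\to\{-1,1\}$. An instance consists of these $n$ attributes and $l\geqslant0$ irrelevant ones. The $N$ training instances and the test instance are independent and uniform on $\{-1,1\}^{n+l}$. This is the case $p=q=\frac12$ of [14], with a general concept.

The classifier selects the $k\leqslant N$ training instances nearest in Hamming distance and returns their majority label. Ties in distance and in the vote are broken uniformly at random. The expected accuracy $\mathscr A(f,l,N,k)$ is the probability of a correct prediction. Table 1 lists the domain characteristics.

*Table 1. Domain characteristics*

| Symbol | Meaning |
|---|---|
| $n$, $l$ | Numbers of relevant and irrelevant attributes |
| $N$, $k$ | Numbers of training instances and voting neighbors |
| $\sigma_r,\sigma_i,\sigma_c$ | Noise rates for relevant attributes, irrelevant attributes, and the class |

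Asymptotic notation refers to $n\to\infty$. Implied constants may depend on parameters declared fixed, but never on $l$, $N$, $k$, or the quantile $\alpha$ introduced below.

**Definition 1.** The *storage requirement* $S_\varepsilon(f,l)$ is the least $N$ such that $\max_k\mathscr A(f,l,N,k)\geqslant1-\varepsilon$.

Once the test instance occurs in the training set, 1-NN is correct. Hence every concept satisfies

$$S_\varepsilon(f,l)\leqslant\lceil 2^{n+l}\ln(1/\varepsilon)\rceil. \tag{1}$$

**Definition 2.** Put $M=n-1$. For an integer $r$, let $\rho(r)=1-2r/M$ and $b(r)=2^{-n}\binom Mr$, with $b(r)=0$ outside $0\leqslant r\leqslant M$. The normalized *Krawtchouk polynomials* in $\rho$ are given by

$$\kappa_0=1,\qquad\kappa_1=\rho,\qquad(M-s)\kappa_{s+1}=M\rho\,\kappa_s-s\,\kappa_{s-1}. \tag{2}$$

For $0\leqslant r\leqslant M$, the value $\kappa_s(\rho(r))$ is the mean of $z_1\cdots z_s$ over all $z\in\{-1,1\}^M$ with $r$ negative entries. Indeed, multiplying this product by $\sum_i z_i=M\rho(r)$ shows that the means satisfy Eq. (2). Consequently $|\kappa_s(\rho(r))|\leqslant1$, and $\binom Mr\kappa_s(\rho(r))$ is the coefficient of $t^r$ in $(1-t)^s(1+t)^{M-s}$.

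For fixed $s$, induction on Eq. (2) gives the following estimates of the coefficients:

$$\kappa_s(\rho)=(1+O(n^{-1}))\rho^s+\sum_{1\leqslant i\leqslant s/2}O(n^{-i})\rho^{s-2i}. \tag{3}$$

For even $s$, it also gives $(-1)^{s/2}\kappa_s(0)=\Theta(n^{-s/2})$.

**Definition 3.** For $|u|\leqslant1$, let $\Phi_k(u)$ be the expected outcome of a majority vote among $k$ independent labels of mean $u$. For $|u|>1$, put $\Phi_k(u)=\operatorname{sign}u$.

We have $\Phi_{2j}=\Phi_{2j-1}$, since a random tie-break amounts to deleting a random vote. Moreover,

$$\Phi_{2j+1}'(u)=(2j+1)\binom{2j}{j}4^{-j}(1-u^2)^j\quad(|u|<1),\qquad\binom{2j}j4^{-j}\leqslant\frac1{\sqrt{2j+1}}.$$

Thus $\Phi_k$ is nondecreasing and $\sqrt k$-Lipschitz.

We also use Hoeffding's inequality [7]: a sum of $j$ independent variables in $[-1,1]$ exceeds its mean by at least $u>0$ with probability at most $e^{-u^2/(2j)}$.

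## 3. Analysis in a noise-free domain

We first express the expected accuracy through averages over Hamming balls, and show how a concept can be made to respond to these averages in a chosen way. We then derive the effects of irrelevant attributes.

### 3.1. Expected accuracy

We use the standard device of conditioning on the $(k+1)$th neighbor, with ties broken by a continuous variable (see [2]). The expansion in parities is also standard [13]. Related spectral analyses appear in [16] for 1-NN and in [17] for prediction from noisy inputs.

Fix a test instance with relevant part $x$. Give each training instance a score equal to its distance from the test instance minus an independent uniform variable on $(0,1)$. Then $k$-NN selects the $k$ smallest scores. The distribution function of the score is continuous and strictly increasing on $[-1,n+l]$.

For $\alpha\in[0,1]$, write the $\alpha$-quantile of the score as $\bar r+\theta$, where $\bar r$ is an integer and $0\leqslant\theta<1$. An instance at distance $d$ on the relevant attributes has a score below this quantile with probability $\Pr(R\geqslant d)$, where

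$$R=\bar r+\mathrm{Bernoulli}(\theta)-\mathrm{Binomial}(l,\tfrac12)$$

and the two random terms are independent. The distribution $\mu=\mu_{l,\alpha}$ of $R$ satisfies

$$\sum_r\mu(r)t^r=t^{\bar r-l}\Bigl(\frac{1+t}2\Bigr)^l(1-\theta+\theta t). \tag{4}$$

In other words, irrelevant attributes randomize the radius of the neighborhood.

For a function $\varphi$ of the relevant attributes, define

$$G_\alpha\varphi(x)=\sum_r\mu(r)\,2^{-n}\sum_{x':\,d(x,x')\leqslant r}\varphi(x'). \tag{5}$$

This is the expectation of $\varphi$ at a training instance, multiplied by the indicator that its score is below the $\alpha$-quantile. Hence $G_\alpha1=\alpha$. If $|\varphi|\leqslant1$, then $|G_\alpha\varphi|\leqslant\alpha$ and $G_\alpha\varphi(x)$ is 1-Lipschitz in $\alpha$.

Let $\hat\alpha$ be the distribution function evaluated at the $(k+1)$th smallest score, with $\hat\alpha=1$ when $k=N$. It is independent of $x$, and it has the $\mathrm{Beta}(k+1,N-k)$ distribution when $k<N$. Given $x$ and $\hat\alpha$, the $k$ voting labels, taken in random order, are independent with mean $G_{\hat\alpha}f(x)/\hat\alpha$.

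A *parity of level $j$* is a product of $j$ distinct attributes. For $j\geqslant1$, its sum over the ball of radius $r$ about $x$ equals its value at $x$ times the coefficient of $t^r$ in $(1-t)^{j-1}(1+t)^{n-j}$. These observations prove the following claim.

**Claim 4.** *With $x$ uniform, we have*

$$2\mathscr A-1=\mathrm E\left[f(x)\,\Phi_k\!\left(\frac{G_{\hat\alpha}f(x)}{\hat\alpha}\right)\right],\qquad\mathrm E\,\frac k{\hat\alpha}=N. \tag{6}$$

*The operator $G_\alpha$ multiplies every parity of level $j\geqslant1$ by*

$$\Lambda_j(l,\alpha)=\sum_r\mu_{l,\alpha}(r)\,b(r)\,\kappa_{j-1}(\rho(r)). \tag{7}$$

Our concepts will be close to a single parity of a high, fixed level $J$, whose vote has strength $\Lambda_J$. We perturb this parity so that its vote is drowned out unless certain combinations of lower levels cancel.

**Definition 5.** Given positive integers $W$ and $a$, a *mask* is a function

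$$Q(l,\alpha)=\sum_{i=0}^Wc_i\Lambda_{j+ia}(l,\alpha),\qquad j\in\{1,2\},\quad\sum_i|c_i|\leqslant1.$$

The real coefficients $c_i$ may depend on $n$, but not on $l$ or $\alpha$.

**Claim 6.** *Fix $0<\varepsilon<\frac12$, positive integers $W$ and $T$, and a power of two $a\geqslant4W/\varepsilon$. There is $\eta>0$, depending only on these numbers, with the following property.*

*Fix also $J\geqslant1$ and $0<\gamma<1$, and put $\tau=2^{-(1-\gamma/2)n}$. For all sufficiently large $n$ and any masks $Q_1,\dots,Q_T$, there is a concept $f$, depending on all $n$ attributes, such that the following hold for every $l\geqslant0$.*

(i) *If some $\alpha$ satisfies $Q_1(l,\alpha)=\dots=Q_T(l,\alpha)=0$ and $\Lambda_J(l,\alpha)\geqslant n^{-J}$, then $\mathscr A(f,l,N,\lceil\alpha N\rceil)\geqslant1-\varepsilon$ for all $N\geqslant n^{3J+1}$.*

(ii) *If every $\alpha$ satisfies*

$$|\Lambda_J(l,\alpha)|\leqslant\eta\max_h|Q_h(l,\alpha)|+\tau, \tag{8}$$

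*then $|\mathscr A(f,l,N,k)-\frac12|\leqslant\varepsilon$ for all $1\leqslant k\leqslant N\leqslant2^{(1-\gamma)n}$.*

The proof is in Appendix A. The obstacle is that functions of different levels are orthogonal, so their votes cannot cancel at every test instance. Hamming codes supply functions of different levels that agree at almost every instance, and this is enough.

### 3.2. Predicted behavior

#### 3.2.1. Monotone concepts

We begin with an elementary case in which the usual belief is correct. It includes all $m$-of-$n$ concepts and is proved in Appendix B.

**Claim 7.** *If $f$ is monotone, then $\mathscr A(f,l+1,N,1)\leqslant\mathscr A(f,l,N,1)$ for all $l$ and $N$.*

Larger neighborhoods behave differently, even for the 2-of-3 concept. At $x=(1,1,-1)$, the sums of the labels over the balls of radius $0$, $1$ and $2$ are $1$, $0$ and $1$. By Eqs. (4) and (5), $G_{1/2}f(x)$ is $0$ when $l=0$ and $\frac1{16}$ when $l=1$. The irrelevant attribute turns a tied mean vote into a correct one. In this example, changing $k$ also removes the tie. We next show that in general no choice of $k$ can replace the irrelevant attributes.

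#### 3.2.2. Storage requirement

The following claim is our main result.

**Claim 8.** *Fix a finite set $L$ of nonnegative integers, $0<\varepsilon<\frac12$, and $0<\gamma<1$. There is a constant $K$ such that, for all sufficiently large $n$, some concept $f$ depending on all $n$ attributes has both of the following properties.*

(i) *For every $l\in L$ and every $N\geqslant n^K$,*

$$\max_k\mathscr A(f,l,N,k)\geqslant1-\varepsilon.$$

(ii) *For every nonnegative integer $l\notin L$ and all $1\leqslant k\leqslant N\leqslant2^{(1-\gamma)n}$,*

$$\bigl|\mathscr A(f,l,N,k)-\tfrac12\bigr|\leqslant\varepsilon.$$

There is no upper bound on $l$ in (ii). For $L=\{1\}$, the classifier needs exactly one irrelevant attribute to learn efficiently. By Eq. (1), the exponent $(1-\gamma)n$ is best possible for each fixed $l$, apart from $\gamma$.

The proof, in Appendix C, rests on Eq. (4). Tuning $k$ shifts the distribution of the radius and controls one root of its generating function, whereas each irrelevant attribute contributes a root at $-1$. One mask confines the radius to a short interval. The other masks force the free root to be $-2$. The multiplicity of the root $-1$ is then exactly $l$, and these masks also force that multiplicity to lie in $L$.

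On the exponential scale, the set $L$ need not be finite. For example, it can be the set of primes.

**Corollary 9.** *For every set $L$ of nonnegative integers, there are concepts $f_n$ on $n$ attributes such that, for each fixed $l\geqslant0$ and $0<\varepsilon<\frac12$,*

$$\lim_{n\to\infty}\frac{\log_2S_\varepsilon(f_n,l)}n=\begin{cases}0&\text{if }l\in L,\\1&\text{if }l\notin L.\end{cases}$$

**Proof.** For $i\geqslant3$, apply Claim 8 to $L\cap[0,i]$ with both $\varepsilon$ and $\gamma$ replaced by $1/i$, and let $K_i$ be the resulting exponent. Choose an increasing sequence $n_i$ such that this application is valid and $K_i\leqslant\ln n$ for all $n\geqslant n_i$. Use its concept for $n_i\leqslant n<n_{i+1}$. If $l\in L$, then eventually $S_\varepsilon\leqslant\lceil n^{\ln n}\rceil$. Otherwise $S_\varepsilon\geqslant2^{n-o(n)}$, and Eq. (1) gives the matching upper bound. $\square$

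#### 3.2.3. Effect of distance weighting

Whether votes should be weighted by distance is an old question [1,4]. In our domains, weighting can save exponentially many instances.

**Corollary 10.** *Take the concept constructed for Claim 8 with $L=\{1\}$, and let $l=0$. Then $k$-NN has accuracy at most $\frac12+\varepsilon$ for all $k\leqslant N\leqslant2^{(1-\gamma)n}$. However, there is an integer $r_0$ such that the vote with weights $1,\frac23,\frac16,0$ at distances $\leqslant r_0$, $r_0+1$, $r_0+2$, $\geqslant r_0+3$, respectively, has accuracy at least $1-\varepsilon$ for all $N\geqslant n^K$.*

This is proved at the end of Appendix C.

## 4. Analysis in a noisy domain

We now use the three types of noise of [14]. In each training instance, every relevant attribute, every irrelevant attribute, and the label are flipped independently with probabilities $\sigma_r$, $\sigma_i$, and $\sigma_c$, respectively. The test instance is noise-free. We write $\mathscr A'$ for the expected accuracy.

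### 4.1. Expected accuracy

Put $\lambda=1-2\sigma_r$, and let $\mathcal T_\lambda\varphi(x)$ be the mean of $\varphi$ at a noisy copy of $x$. A noisy training instance is still uniform. Given its observed attributes, with relevant part $x'$, its label has mean $(1-2\sigma_c)\mathcal T_\lambda f(x')$. Hence Eq. (6) holds for $\mathscr A'$ with $G_\alpha$ replaced by

$$G'_\alpha=(1-2\sigma_c)G_\alpha\mathcal T_\lambda=(1-2\sigma_c)\mathcal T_\lambda G_\alpha. \tag{9}$$

The two operators commute because both act diagonally on parities. On level $j\geqslant1$, the operator $G'_\alpha$ multiplies by

$$\Lambda'_j=(1-2\sigma_c)\lambda^j\Lambda_j. \tag{10}$$

For a mask $Q$, let $Q'$ be the same linear combination of the $\Lambda'_j$. Appendix A also proves the following claim.

**Claim 11.** *For all noise rates, the concept constructed in Claim 6 satisfies* (i) *and* (ii) *of that claim with $\mathscr A$, $\Lambda_J$, $Q_h$ replaced by $\mathscr A'$, $\Lambda'_J$, $Q'_h$.*

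### 4.2. Predicted behavior

#### 4.2.1. Effect of irrelevant attributes

**Corollary 12.** *Fix $\sigma_r,\sigma_c<\frac12$ and any $\sigma_i$. Then Claim 8 holds with $\mathscr A'$ in place of $\mathscr A$.*

**Proof.** All masks in Appendix C have $j=1$. Replace each coefficient $c_i$ by $\lambda^{(W-i)a}c_i$. The noisy version of each new mask is $(1-2\sigma_c)\lambda^{1+Wa}$ times the original mask. Since $J\geqslant1+Wa$ there, Eq. (8) implies its noisy version. For $l\in L$, the masks still vanish, and $\Lambda'_J=\Omega(n^{-(J+1)/2})$ exceeds $n^{-J}$ for large $n$. Now apply Claim 11. $\square$

#### 4.2.2. Effect of the noise level

In the domains examined in [14], relevant attribute noise lowers the accuracy. For other concepts, the optimal $k$-NN needs this noise, and needs it at particular rates.

**Claim 13.** *Let $l=0$ and $\sigma_c=0$. Fix a nonempty finite set $\Gamma\subset[0,\frac12)$, $0<\varepsilon<\frac12$, and $0<\gamma<1$. There are a constant $K$ and concepts $f_n$ such that the following hold for each fixed $\sigma_r\in[0,\frac12)$ and all sufficiently large $n$.*

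(i) *If $\sigma_r\in\Gamma$, then $\mathscr A'\geqslant1-\varepsilon$ for all $N\geqslant n^K$, with $k=\lceil N/2\rceil$.*

(ii) *If $\sigma_r\notin\Gamma$, then $|\mathscr A'-\frac12|\leqslant\varepsilon$ for all $1\leqslant k\leqslant N\leqslant2^{(1-\gamma)n}$.*

The proof is in Appendix D. For $\Gamma=\{0.1\}$, polynomially many instances with 10% attribute noise suffice, whereas $2^{(1-\gamma)n}$ noise-free instances do not.

## 5. Concluding remarks

We have shown that the storage requirement of the optimal $k$-NN obeys no general monotonicity law in the number of irrelevant attributes. Under the uniform distribution, it can be polynomial on any prescribed finite set and exponential everywhere else. The same is true of its dependence on the rate of relevant attribute noise. The regular curves in [14] therefore reflect properties of the concepts studied there.

Our results are existence theorems. The concepts are obtained by random rounding, the constants are large, and the successful values of $k$ are finely tuned. The results do not suggest adding irrelevant attributes in practice.

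Two questions remain open. The first is whether irrelevant attributes can give the optimal $k$-NN a superpolynomial saving on monotone concepts, for which Claim 7 covers only $k=1$. The second is which patterns occur when the irrelevant attributes are biased, so that the distribution of the radius depends on the test instance.

## Appendix A. Proof of Claims 6 and 11

**Proof.** Put

$$\delta=\varepsilon/4,\qquad H=\lceil\delta^{-2}\rceil,\qquad\eta=\frac{\delta}{TH(2a)^W}.$$

*A function of level $a$ that is almost constant.* We use the classical duality between Hamming and simplex codes [10]. Index a block of $2a-1$ attributes by the nonzero vectors $u$ of a binary vector space with $2a$ elements. For each vector $v$, let $\chi_v(x)=\prod_{u:\,u\cdot v=1}x_u$. For $v\neq0$, this is a parity of level $a$.

The map $v\mapsto\chi_v(x)$ is a group character, so $\sum_v\chi_v(x)$ is either $2a$ or $0$. Its mean over $x$ is $1$. Therefore

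$$e=-\sum_{v\neq0}\chi_v$$

satisfies $|e|<2a$, and it equals $1$ with probability $1-1/(2a)$.

Take copies $e_1,\dots,e_W$ on disjoint blocks. Call $x$ *good* if all of them equal $1$. The probability that $x$ is not good is at most $W/(2a)\leqslant\delta$.

*A real-valued target.* Write $Q_h=\sum_ic_{h,i}\Lambda_{j_h+ia}$. Let $g$ be a parity of level $J$, and let $Z_h$ be a sum of $H$ parities of level $j_h$. Choose all these parities and all the blocks on pairwise disjoint sets of attributes. This uses $O(1)$ attributes. Define

$$F=(1-2\delta)g+\eta\sum_{h=1}^TZ_h\sum_{i=0}^Wc_{h,i}\,e_1\cdots e_i.$$

The second term has absolute value at most $\delta$, so $1-3\delta\leqslant gF\leqslant1-\delta$.

The product $Z_he_1\cdots e_i$ is a combination of parities of level exactly $j_h+ia$. By Claim 4, every good $x$ satisfies

$$G_\alpha F(x)=(1-2\delta)\Lambda_J(l,\alpha)\,g(x)+\eta\sum_hQ_h(l,\alpha)Z_h(x). \tag{A.1}$$

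*Rounding.* Choose the values $f(x)\in\{-1,1\}$ independently, with means $F(x)$. With probability tending to one, the following three properties hold.

- The concept $f$ differs from $g$ on at most a fraction $2\delta$ of the inputs. This follows from Hoeffding's inequality, since each input differs with probability at most $3\delta/2$.
- The concept $f$ depends on every attribute. The failure probability is at most $n(1-\delta/2)^{2^{n-1}}$.
- For every $x$ and $d$, the sum of $f-F$ over the sphere of radius $d$ about $x$ has absolute value at most $2\sqrt{n\binom nd}$. By Hoeffding's inequality, the failure probability is at most $2(n+1)2^ne^{-2n}$.

Fix such an $f$. Put $w(d)=\sum_{r\geqslant d}\mu(r)$. Then $0\leqslant w(d)\leqslant1$ and $\sum_dw(d)\binom nd=\alpha2^n$. The Cauchy–Schwarz inequality gives, for all $x$, $l$ and $\alpha$,

$$|G_\alpha(f-F)(x)|\leqslant2^{1-n}\sqrt n\sum_{d=0}^nw(d)\binom nd^{1/2}\leqslant2(n+1)\sqrt{\alpha2^{-n}}. \tag{A.2}$$

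*Part* (i). Put $\zeta=n^{-J}$. Since $\delta<\frac18$, Eqs. (A.1) and (A.2) give, for large $n$,

$$g(x)\,G_\alpha f(x)\geqslant\zeta/2\qquad\text{for every good }x. \tag{A.3}$$

Also $\alpha\geqslant\Lambda_J\geqslant\zeta$, so $k=\lceil\alpha N\rceil\geqslant\zeta N$.

The variable $\hat\alpha$ has mean $(k+1)/(N+1)$ and variance $O(1/N)$. By Chebyshev's inequality, $|\hat\alpha-\alpha|\leqslant\zeta/4$ except with probability $O(1/(N\zeta^2))=o(1)$. On this event, the Lipschitz property gives $g(x)G_{\hat\alpha}f(x)/\hat\alpha\geqslant\zeta/4$ for good $x$.

By Hoeffding's inequality, the prediction then differs from $g(x)$ with probability at most $e^{-k\zeta^2/32}\leqslant e^{-n/32}$. Allowing for inputs that are not good or have $f\neq g$, we obtain $\mathscr A\geqslant1-3\delta-o(1)\geqslant1-\varepsilon$.

*Part* (ii). We make four successive changes to the expectation in Eq. (6). Their costs are bounded using the Lipschitz property of $\Phi_k$ and the identity $\mathrm E(k/\hat\alpha)=N$.

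1. Replace the factor $f(x)$ by $g(x)$. This costs at most $4\delta$.
2. Replace $G_{\hat\alpha}f$ by $G_{\hat\alpha}F$. By Eq. (A.2), this costs at most
$$2(n+1)2^{-n/2}\,\mathrm E\sqrt{k/\hat\alpha}\leqslant2(n+1)\sqrt{N2^{-n}}=o(1).$$
3. Discard the inputs that are not good. This costs at most $\delta$.
4. In Eq. (A.1), replace the coefficient of $g$ by the nearest number $\xi$ in $[-\omega,\omega]$, where $\omega=\eta\max_h|Q_h(l,\hat\alpha)|$. By Eq. (8), the coefficient moves by at most $\tau$. This costs at most $\tau\,\mathrm E(\sqrt k/\hat\alpha)\leqslant N\tau=o(1)$.

Now condition on $\hat\alpha$, and choose an $h$ attaining the maximum. Condition also on the blocks and on all $Z_{h'}$ with $h'\neq h$. Then $g$ is a fair sign, and $Z_h$ is an independent sum of $H$ independent fair signs. By the symmetry of $Z_h$, the remaining conditional expectation has the form

$$\mathrm E[g\,\Psi(\xi g+\omega Z_h)]$$

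for a nondecreasing function $\Psi$ with values in $[-1,1]$. Its absolute value is at most

$$\frac12\sum_z\Pr(Z_h=z)\bigl\{\Psi(\omega(z+1))-\Psi(\omega(z-1))\bigr\}\leqslant\max_z\Pr(Z_h=z)\leqslant H^{-1/2}\leqslant\delta.$$

Here $z$ runs over $-H,-H+2,\dots,H$, so the nonnegative differences in braces have sum at most $2$.

Altogether $|2\mathscr A-1|\leqslant6\delta+o(1)\leqslant2\varepsilon$. This proves Claim 6.

*Noise.* By Eq. (10), Eq. (A.1) holds for $G'_\alpha$ with $\Lambda'_J$ and $Q'_h$. The operator $(1-2\sigma_c)\mathcal T_\lambda$ does not increase the supremum norm. By Eq. (9), the estimate (A.2), the Lipschitz property in $\alpha$, and the bound $|\Lambda'_J|\leqslant\alpha$ therefore remain valid. The same argument proves Claim 11. $\square$

## Appendix B. Proof of Claim 7

**Proof.** Regard $f$ as a monotone function of $n+l$ attributes. Let $C(d)=\mathrm E f(x)f(xz)$, where $x$ is uniform, $z$ is independent and uniform among vectors with $d$ negative entries, and the product is coordinatewise.

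Let $\partial_if\geqslant0$ be half the difference between the values of $f$ at $x_i=1$ and $x_i=-1$. For $d<n+l$, flip a uniformly chosen positive entry $i$ of $z$ and average over $x_i$. This gives

$$C(d)-C(d+1)=2\,\mathrm E[\partial_if(x)\,\partial_if(xz)]\geqslant0.$$

With or without one further attribute, the choice of the neighbor depends on the first $n+l$ attributes only through the distances on them. Hence $2\mathscr A-1=\mathrm E\,C(d)$, where $d$ is the distance of the chosen instance on those attributes. Without the further attribute, $d$ is the minimum over the training set. With it, $d$ is at least that minimum. $\square$

## Appendix C. Proof of Claim 8 and Corollary 10

**Proof of Claim 8.** Choose an even $W\geqslant2$ with $l\leqslant W-2$ for all $l\in L$. Choose a power of two $a\geqslant4W/\varepsilon$, and put $T=W+1$ and $B=W(a+1)$. Let $\eta$ be given by Claim 6.

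By the entropy bound on binomial coefficients, there is $\beta\in(0,1)$, depending only on $\gamma$, such that

$$b(r)\leqslant\tau\qquad\text{whenever }|\rho(r)|>\beta. \tag{C.1}$$

Choose an integer $J>8B+5$ with $6\beta^{J-1-Wa}\leqslant\eta/2$, and put $K=3J+1$. None of these constants depends on $n$.

Define

$$r_0=\Bigl\lfloor\frac{M-\sqrt{n\ln n}}2\Bigr\rfloor,\qquad I=\{r_0,\dots,r_0+W-1\},\qquad I'=\{M-r:r\in I\},$$

and let $\rho_0=\rho(r_0)\sim\sqrt{(\ln n)/n}$. Stirling's formula gives

$$b(r)=\Theta(1/n)\qquad\text{for }r\text{ within a bounded distance of }I\cup I'. \tag{C.2}$$

For a polynomial $P$, write $\langle P\rangle=\sum_r\mu(r)b(r)P(\rho(r))$. If $P=\sum_{i=0}^Wc_i\kappa_{ia}$ with $\sum|c_i|\leqslant1$, then $\langle P\rangle$ is a mask by Eq. (7). Such a $P$ is even, and $|P(\rho(r))|\leqslant1$ for $0\leqslant r\leqslant M$.

*Step 1: Interpolation on $I$.* Put $p_i(v)=\rho_0^{-ia}\kappa_{ia}(\rho_0v)$ for $0\leqslant i\leqslant W$. Since $n\rho_0^2\to\infty$, Eq. (3) shows that $p_i\to v^{ia}$ coefficientwise. The nodes $v_r=\rho(r)/\rho_0$, for $r\in I$, tend to $1$ and are at least $2/n$ apart.

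Consider the $W\times W$ matrix of divided differences, of orders $0,\dots,W-1$, of $p_0,\dots,p_{W-1}$ at these nodes. It converges to the matrix of the first $W$ Taylor coefficients at $v=1$ of $1,v^a,\dots,v^{(W-1)a}$. The limit is invertible, because a nonzero polynomial of degree less than $W$ in $v^a$ cannot vanish to order $W$ at $v=1$. Hence the inverse matrices are bounded for large $n$.

Bounded data at the nodes have divided differences $O(n^{W-1})$. It follows that any bounded data at the points $\rho(r)$, $r\in I$, are interpolated by some $\sum_{i<W}c_i\kappa_{ia}$ with

$$\sum_i|c_i|=O(n^{W-1}\rho_0^{-Wa})=o(n^B). \tag{C.3}$$

*Step 2: A mask that confines the radius.* Let $\tilde P$ be $p_W$ minus its interpolant at the nodes from the span of $p_0,\dots,p_{W-1}$. By Step 1, the coefficients of this interpolant converge. The limit of $\tilde P$ is monic of degree $W$ in $v^a$ and vanishes to order $W$ at $v=1$. It is therefore $(v^a-1)^W$.

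Since $\tilde P$ is even, we can write

$$\tilde P(v)=D_n(v)\prod_{r\in I}(v^2-v_r^2).$$

The polynomial $D_n$ is even, has degree $W(a-2)$, and converges coefficientwise to $(1+v^2+\dots+v^{a-2})^W$. For large $n$, all its coefficients are thus nonnegative and its constant term is at least $\frac12$. So $D_n\geqslant\frac12$ on the real line.

Define

$$P_*(\rho)=\tfrac12\rho_0^{Wa}\tilde P(\rho/\rho_0)=\tfrac12\kappa_{Wa}(\rho)+\sum_{i<W}O\bigl(\rho_0^{(W-i)a}\bigr)\kappa_{ia}(\rho).$$

Then $\langle P_*\rangle$ is a mask for large $n$.

Suppose $r'\notin I\cup I'$ and $v=\rho(r')/\rho_0$. The $W$ factors $v^2-v_r^2$ all have the same sign, and each has absolute value at least $1/n$. Since $W$ is even, $P_*(\rho(r'))\geqslant\frac14\rho_0^{Wa}n^{-W}$. Thus

$$P_*(\rho(r))=0\ \text{ for }r\in I\cup I',\qquad P_*(\rho(r))\geqslant n^{-B}\ \text{ for all other }r. \tag{C.4}$$

Also, Eq. (3) and $\rho_0=o(n^{-1/4})$ give

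$$P_*(\rho)\geqslant\tfrac13|\rho|^{Wa}\qquad\text{for }n^{-1/4}\leqslant|\rho|\leqslant1. \tag{C.5}$$

*Step 3: Masks that recognize $L$.* Identify a finitely supported sequence $(u_r)$ with the Laurent polynomial $\sum_ru_rt^{r-r_0}$. Then $\mathbb R^I$ is the space of polynomials of degree less than $W$. Let

$$\mathcal U=\operatorname{span}\{(1+t)^{l'}(2+t):l'\in L\}\subset\mathbb R^I,$$

and let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto $\mathcal U^\perp$.

For each $s\in I$, use Step 1 to choose $P_s$ with

$$P_s(\rho(r))=n^{-B-1}\,\Pi_{sr}/b(r)\qquad(r\in I). \tag{C.6}$$

These data are $O(n^{-B})$ by Eq. (C.2). So $\langle P_s\rangle$ is a mask for large $n$, by Eq. (C.3).

Let $f$ be the concept that Claim 6 provides for the $T$ masks $\langle P_*\rangle$ and $\langle P_s\rangle$, $s\in I$.

*Step 4: The case $l\in L$.* Choose $\alpha$ so that $\bar r=r_0+l$ and $\theta=\frac13$. By Eq. (4), $\mu$ corresponds to $(1+t)^l(2+t)/(3\cdot2^l)$. Hence it is supported on $I$ and belongs to $\mathcal U$. All masks vanish, by Eqs. (C.4) and (C.6).

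Eqs. (3), (7) and (C.2) give

$$\Lambda_J=\Theta(n^{-1}\rho_0^{J-1})=\Omega(n^{-(J+1)/2}).$$

This exceeds $n^{-J}$ for large $n$. Claim 6(i) now proves part (i).

*Step 5: Some mask is large when $l\notin L$.* We show that, uniformly in $l\notin L$ and $\alpha$,

$$\max_h|Q_h|\geqslant n^{-2B-1}\Lambda_1. \tag{C.7}$$

Recall that $\Lambda_1=\sum_r\mu(r)b(r)$. Let $\nu$ be the part of this sum over $r\notin I\cup I'$. If $\nu\geqslant n^{-B-1}\Lambda_1$, then Eq. (C.7) follows from Eq. (C.4). So assume

$$\nu<n^{-B-1}\Lambda_1. \tag{C.8}$$

We first rule out $l\geqslant2W$. For such $l$, every translate $\pi$ of the $\mathrm{Binomial}(l,\frac12)$ distribution satisfies

$$\pi(r)\leqslant3^W\{\pi(r_0-1)+\pi(r_0+W)\}\qquad(r\in I).$$

If $\pi$ has a mode outside $I$, this follows from unimodality. Otherwise, one of the two points on the right is within $W/2\leqslant l/4$ of a mode. Each step from the mode to that point multiplies the probability by at least $(l/4+\frac12)/(3l/4+\frac12)\geqslant\frac13$, and the inequality follows again.

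The inequality passes to $\mu$, which is a mixture of two such translates. The same argument applies to $I'$. With Eq. (C.2), this gives $\Lambda_1=O(\nu)$, contrary to Eq. (C.8) for large $n$.

Thus $l<2W$, and the support of $\mu$ is an interval of at most $2W+1$ integers. By Eq. (C.8), it meets $I\cup I'$. The reflection $r\mapsto M-r$ preserves $b$, $\nu$, $\Lambda_1$, and all the masks. It also preserves the form of Eq. (4), if we allow $\theta\in[0,1]$. We may therefore assume that the support meets $I$. For large $n$, it then misses $I'$.

By Eqs. (C.2) and (C.8), we have $\Lambda_1=\Theta(1/n)$, and $\mu$ has mass $o(1)$ outside $I$. Moreover, $\mu$ corresponds to a member of the family

$$t^d\Bigl(\frac{1+t}2\Bigr)^l(1-\theta+\theta t),\qquad|d|\leqslant2W,\quad l<2W,\quad l\notin L,\quad0\leqslant\theta\leqslant1, \tag{C.9}$$

where $d$ is an integer.

No member of this family lies in $\mathcal U$. Indeed, every element of $\mathcal U$ vanishes at $t=-2$, which forces $\theta=\frac13$ in Eq. (C.9). The order of vanishing at $t=-1$ is then exactly $l$. But a nonzero element $(2+t)\sum_{l'\in L}u_{l'}(1+t)^{l'}$ of $\mathcal U$ vanishes at $-1$ to the order $\min\{l':u_{l'}\neq0\}$, which belongs to $L$.

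The family (C.9) is compact, and neither it nor $\mathcal U$ depends on $n$. Their Euclidean distance is therefore at least a constant $c>0$. Hence $\|\Pi(\mu|_I)\|\geqslant c/2$ for large $n$, and some coordinate $s$ of $\Pi(\mu|_I)$ has absolute value at least $c/(2\sqrt W)$. By Eq. (C.6) and $|P_s|\leqslant1$,

$$|\langle P_s\rangle|\geqslant\frac c{2\sqrt W}\,n^{-B-1}-\nu=\Omega(n^{-B})\,\Lambda_1.$$

This proves Eq. (C.7).

*Step 6: The masks dominate $\Lambda_J$ when $l\notin L$.* Split the sum $\Lambda_J=\langle\kappa_{J-1}\rangle$ into three ranges.

- For $|\rho|<n^{-1/4}$, Eq. (3) gives $|\kappa_{J-1}|=O(n^{-(J-1)/4})$.
- For $n^{-1/4}\leqslant|\rho|\leqslant\beta$, Eqs. (3) and (C.5) give $|\kappa_{J-1}|\leqslant2|\rho|^{J-1}\leqslant6\beta^{J-1-Wa}P_*\leqslant\frac\eta2P_*$.
- The terms with $|\rho|>\beta$ contribute at most $\tau$, by Eq. (C.1).

Since $P_*(\rho(r))\geqslant0$ for all $r$, we obtain

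$$|\Lambda_J|\leqslant O(n^{-(J-1)/4})\Lambda_1+\tfrac\eta2\langle P_*\rangle+\tau.$$

We chose $J$ so that $(J-1)/4>2B+1$. By Eq. (C.7), the first term is at most $\frac\eta2\max_h|Q_h|$ for large $n$. Thus Eq. (8) holds for all $l\notin L$ and all $\alpha$. Claim 6(ii) proves part (ii). $\square$

**Proof of Corollary 10.** The first assertion is Claim 8(ii). For the second, take $\alpha$ and $\mu$ from Step 4 with $l=1$. Then $\mu$ has masses $\frac13,\frac12,\frac16$ at $r_0,r_0+1,r_0+2$, and the stated weights are $w(d)=\sum_{r\geqslant d}\mu(r)$.

The weighted vote in the domain with $l=0$ is a sum of $N$ independent variables in $[-1,1]$. Each has mean $G_\alpha f(x)$, computed with this $\mu$. By Eq. (A.3) and Hoeffding's inequality, the vote at a good $x$ differs from $g(x)$ with probability at most $\exp(-Nn^{-2J}/8)=o(1)$. The accuracy is therefore at least $1-3\delta-o(1)\geqslant1-\varepsilon$. $\square$

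## Appendix D. Proof of Claim 13

**Proof.** We omit the argument $l=0$. Put $W=|\Gamma|$ and $T=2$, choose a power of two $a\geqslant4W/\varepsilon$, and put $B=Wa+1$. Take $\eta$ from Claim 6 and $\beta$ from Eq. (C.1). Choose $J\equiv1\pmod4$ with $J>4B+9$ and $2\beta^{J-2}\leqslant\eta$, and put $K=3J+1$.

At $\alpha=\frac12$, the distribution $\mu$ is concentrated at $\rho=0$ if $M$ is even, and is split equally between $\rho=\pm1/M$ if $M$ is odd. At these points $b=\Theta(n^{-1/2})$. Eq. (3) and the estimate following it give

$$\Lambda_2(\tfrac12)=0,\qquad(-1)^{(j-1)/2}\Lambda_j(\tfrac12)=\Theta(n^{-j/2})\quad\text{for fixed odd }j. \tag{D.1}$$

Let

$$\pi(u)=\prod_{\sigma\in\Gamma}\bigl(u-(1-2\sigma)^a\bigr)=\sum_{i=0}^W\pi_iu^i,$$

and define

$$Q_1(\alpha)=\Lambda_2(\alpha),\qquad Q_2(\alpha)=n^{-B}\sum_{i=0}^W\pi_i\frac{\Lambda_{1+ia}(\alpha)}{\Lambda_{1+ia}(\frac12)}.$$

By Eq. (D.1), these are masks for large $n$. Let $f_n$ be the corresponding concept from Claim 6. By Eq. (10),

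$$Q'_1(\tfrac12)=0,\qquad Q'_2(\tfrac12)=n^{-B}\lambda\,\pi(\lambda^a).$$

If $\sigma_r\in\Gamma$, both values vanish, and $\Lambda'_J(\frac12)=\Theta(n^{-J/2})$ exceeds $n^{-J}$. Claim 11 gives part (i).

Now let $\sigma_r\notin\Gamma$, so that $\lambda\pi(\lambda^a)$ is a nonzero constant. We show that, uniformly in $\alpha$,

$$\max(|Q'_1|,|Q'_2|)\geqslant\Omega(n^{-B-2})\,\Lambda_1. \tag{D.2}$$

Note that $\Lambda_1\leqslant1$ and $Q'_1=\lambda^2\Lambda_2$, and that $\mu$ is supported on one or two consecutive integers. There are three cases.

- Suppose $|\alpha-\frac12|\leqslant n^{-B-1}$. Since $Q'_2$ is 1-Lipschitz, $|Q'_2|=\Omega(n^{-B})$.
- Suppose $\rho$ is strictly positive, or strictly negative, on the whole support of $\mu$. Then $|\Lambda_2|\geqslant\Lambda_1/M$ by Eq. (7).
- In the remaining case, the $\alpha$-quantile and the median $M/2$ of the score lie in a common interval $[d-1,d]$, where $d$ is an integer with $|n-2d|\leqslant1$. On the corresponding range, $\Lambda_2$ is affine in $\alpha$. Its slope is the mean of $z_1z_2$ over vectors in $\{-1,1\}^n$ with $d$ negative entries, namely
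$$\frac{(n-2d)^2-n}{n(n-1)}.$$
This has absolute value at least $1/n$. Hence $|\Lambda_2|\geqslant|\alpha-\frac12|/n\geqslant n^{-B-2}$.

This proves Eq. (D.2).

It remains to verify the noisy version of Eq. (8). If $|\rho|\leqslant2n^{-1/4}$ on the support of $\mu$, then Eq. (3) gives $|\Lambda'_J|=O(n^{-(J-1)/4})\Lambda_1$. Since $(J-1)/4>B+2$, the required inequality follows from Eq. (D.2).

Otherwise, $\rho$ has one sign on the support, and $|\rho|\geqslant n^{-1/4}$ there. Eqs. (3) and (C.1) give $|\Lambda_J|\leqslant2\beta^{J-2}|\Lambda_2|+\tau$. Since $\lambda^J\leqslant\lambda^2\leqslant1$, we obtain $|\Lambda'_J|\leqslant\eta|Q'_1|+\tau$. Claim 11 now gives part (ii). $\square$

## References

[1] T. Bailey, A. Jain, A note on distance-weighted k-nearest neighbor rules, IEEE Trans. Systems Man Cybernet. 8 (1978) 311–313.

[2] K. Chaudhuri, S. Dasgupta, Rates of convergence for nearest neighbor classification, in: Advances in Neural Information Processing Systems 27, 2014; arXiv:1407.0067.

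[3] L. Chen, Y. Min, M. Belkin, A. Karbasi, Multiple descent: design your own generalization curve, in: Advances in Neural Information Processing Systems 34, 2021; arXiv:2008.01036.

[4] S. Dudani, The distance-weighted k-nearest-neighbor rule, IEEE Trans. Systems Man Cybernet. 6 (1976) 325–327.

[5] P. Hall, B.U. Park, R.J. Samworth, Choice of neighbor order in nearest-neighbor classification, Ann. Statist. 36 (2008) 2135–2152.

[6] D.P. Helmbold, P.M. Long, On the necessity of irrelevant variables, J. Mach. Learn. Res. 13 (2012); arXiv:1203.2557.

[7] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[8] D. Kobak, J. Lomond, B. Sanchez, The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization, J. Mach. Learn. Res. 21 (2020).

[9] P. Langley, W. Iba, Average-case analysis of a nearest neighbor algorithm, in: Proc. 13th Internat. Joint Conf. on Artificial Intelligence, 1993, pp. 889–894.

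[10] F.J. MacWilliams, N.J.A. Sloane, The Theory of Error-Correcting Codes, North-Holland, Amsterdam, 1977.

[11] L. Mentch, S. Zhou, Getting better from worse: augmented bagging and a cautionary tale of variable importance, J. Mach. Learn. Res. 23 (2022).

[12] P. Nakkiran, P. Venkat, S. Kakade, T. Ma, Optimal regularization can mitigate double descent, in: Proc. Internat. Conf. on Learning Representations, 2021.

[13] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[14] S. Okamoto, N. Yugami, Effects of domain characteristics on instance-based learning algorithms, Theoret. Comput. Sci. 298 (2003) 207–233.

[15] R.J. Samworth, Optimal weighted nearest neighbour classifiers, Ann. Statist. 40 (2012) 2733–2763.

[16] J.B. Simon, An eigenframework for the generalization of 1NN, online note, 2024.

[17] N. Weinberger, O. Shayevitz, Self-predicting Boolean functions, arXiv:1801.04103, 2018.

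[18] Y. Xing, Q. Song, G. Cheng, Predictive power of nearest neighbors algorithm under random perturbation, arXiv:2002.05304, 2020.
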